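# The Number of Constraints to Relax at Once in Nonsmooth Convex Optimization with Randomly Shifted Constraints

Claude

*Autonomous unpublished manuscript*

An active set method for a nonsmooth convex function may have to relax several constraints together. We ask how many when the right-hand side is shifted at random and multipliers are known only up to a positive tolerance. A randomized relaxing rule is proposed. For every convex objective and constraint matrix, we bound the probability that the rule needs more than $k$ constraints at some point that is nonstationary by a given margin. For $m$ nonnegativity constraints and relative tolerance $\delta$, the number needed for the worst objective is asymptotically $m/\log_2(1/\delta)$ when $1\ll\log(1/\delta)\ll m$. For products of copies of a simple polyhedron and small shifts, the same law holds with $m$ replaced by the binary logarithm of the number of faces. On bounded polyhedra, the rule gives a cutting plane method that relaxes at most $k$ constraints at a time and needs no nondegeneracy hypothesis.

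*Key words:* Nonsmooth optimization, active set methods, relaxing rules, random perturbation.

## 1. Introduction

Let $f:R^n\to R$ be convex, not necessarily differentiable, and consider the problem with $m$ linear constraints

$$\text{(P)}\qquad \text{minimize } f(x)\quad\text{subject to } Ax\le b .$$

An active set method alternates between two operations:

1. it decreases $f$ while holding the active constraints as equalities;
2. when this gains too little, it relaxes some of them.

If $f$ is differentiable and the active rows are independent, one constraint is enough in the second operation. Rosen [15] takes the one with the most negative multiplier. Panier [12] extended this scheme to the bundle method of [10], which works with a tolerance $l>0$. A point then has a whole set of $l$-multiplier vectors. Their signs may disagree, and it may be that no single relaxation allows descent. The convergence theorem of [12] assumes a nondegeneracy condition that excludes both difficulties, and that paper ends by suggesting that the condition usually holds in practice. Methods that keep all the constraints in the direction subproblem, such as [9], avoid the issue because they may relax any number of them.

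This raises a quantitative question: *for a typical right-hand side, how many constraints have to be relaxed at once?*

For $l=0$ the answer is one, since convex value functions are differentiable almost everywhere. Much finer generic properties are proved in [17] and [5], but they give no estimate at a fixed positive tolerance. Quantitative results under a random right-hand side are known for linear programs along a shadow vertex path [8], [3]. The size of the singular and nearly singular sets of a Lipschitz convex function is estimated in [1] and [4]. By Helly's theorem, $r+1$ relaxations suffice when the set of multipliers has dimension $r$, but for $l>0$ this set can have full dimension even for a quadratic. We know of no earlier nontrivial answer for $l>0$ that covers all convex functions and all faces.

In this paper the components of $b$ are shifted by independent amounts, uniform in $[0,\sigma]$. We consider the points at which $l$-multiplier vectors exist and each of them has a component at most $-\mu$. Put $\delta=l/(m\sigma\mu)$, and let $\Phi$ be the largest number of faces of the shifted polyhedron. We show that $k$ relaxations suffice at all these points simultaneously, except with probability

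$$2m^2\,\Phi\,\bigl(1010\,(m/k)^3\,\delta\bigr)^k. \tag{1.1}$$

No Lipschitz constant or condition number appears. The constraints are selected by a perturbed form of Rosen's rule.

The exponent in (1.1) is exact. For products of copies of a fixed simple polyhedron, small $\sigma$, and $1\ll\log(1/\delta)\ll m$, the number of relaxations needed for the worst $f$ is

$$(1+o(1))\,\frac{\log\Phi}{\log(1/\delta)} .$$

For nonnegativity constraints, single relaxations can be guaranteed only when $\delta$ is about $2^{-m}$ or smaller. In contrast, any fixed fraction of the constraints suffices at a value of $\delta$ independent of $m$, for $m$ large.

The main tool is a bound on the mean square volume of a set of approximate multipliers. Its proof combines Macbeath's regions [11] with the Blaschke–Santaló inequality; volume products are used in a related way for polytope approximation in [2]. Balancing several unlikely coincidences against a union bound is familiar from the smoothed analysis of local search [6].

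Section 2 fixes the notation. Section 3 describes the rule and an algorithm built on it. The upper and lower bounds are proved in Section 4, and convergence is studied in Section 5. Section 6 states the limits of the results.

## 2. Definitions and notations

For $F\subseteq\{1,\dots,m\}$, we write $F^c$ for its complement and $A_F$, $b_F$ for the corresponding rows of $A$ and $b$. Let $X(b)=\{x\mid Ax\le b\}$. The *active set* of $x\in X(b)$ is $\{i\mid (Ax)_i=b_i\}$. Active sets correspond one-to-one to the nonempty faces of $X(b)$.

The data $f$, $A$, $\bar b$ and $\sigma>0$ are fixed first. The vector $b$ is then drawn uniformly from $\Omega=\bar b+[0,\sigma]^m$. We denote by $\Phi$ the largest number of nonempty faces of $X(b)$ for $b\in\Omega$, so that $\Phi\le 2^m$.

The $l$-subdifferential

$$\partial_lf(x)=\{g\mid f(z)\ge f(x)+\langle g,z-x\rangle-l\ \text{ for all } z\}$$

is convex and compact.

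The polar of $E\subseteq R^k$ is $E^\circ=\{u\mid\langle z,u\rangle\le1\text{ for all }z\in E\}$. If $E$ is bounded, convex, symmetric about the origin and of positive volume, the Blaschke–Santaló inequality (see [16]) gives

$$\operatorname{vol}(E)\operatorname{vol}(E^\circ)\le\omega_k^2\le(2\pi e/k)^k, \tag{2.1}$$

where $\omega_k$ is the volume of the unit ball.

## 3. A relaxing rule and an active set method

### 3.1. The relaxation number

Fix $l,\mu>0$, and let $x\in X(b)$ have active set $F$. As in [12], a vector $M\in R^F$ is an *$l$-multiplier vector* at $x$ if $-A_F^tM\in\partial_lf(x)$. This means that

$$f(z)+\langle M,A_Fz-b_F\rangle\ge f(x)-l \tag{3.1}$$

for all $z\in R^n$. These vectors form a convex set $\mathcal M(x)$, and $x$ is *$l$-critical* if this set is nonempty. We also use the larger convex set $\mathcal N(x)$ of those $M$ that satisfy (3.1) for all $z$ with $A_{F^c}z\le b_{F^c}$.

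A set $S\subseteq F$ is *effective* at $x$ if no $M\in\mathcal M(x)$ has $M_S\ge0$. By Lagrange duality [14, Theorem 28.2], this holds exactly when some $z$ satisfies

$$A_{F\setminus S}\,z=b_{F\setminus S},\qquad A_Sz\le b_S,\qquad f(z)<f(x)-l .$$

A subset of $R^F$ is *$\mu$-negative* if it is nonempty and each of its elements has a component at most $-\mu$. Thus $\mu$ is the usual tolerance on the signs of multipliers. If $\mathcal M(x)$ is $\mu$-negative, then $F$ itself is effective.

The *relaxation number* $\kappa(f,b)$ is the least $k$ such that every $x\in X(b)$ with $\mu$-negative $\mathcal M(x)$ has an effective set of at most $k$ constraints. Without a shift it can equal $m$, however small $l$ is. To see this, take $f(x)=\max_i x_i$ on $\{x\le0\}$ at the origin, with $\mu=1/m$. For $m=2$ this is the example of [12], up to sign.

Let $K$ be the least $k$ such that, for every convex $f$, we have $\kappa(f,b)\le k$ on a set of $b$ of probability at least $1/2$. Multiplying $f$, $l$ and $\mu$ by a common positive factor does not change $\kappa$. Hence $K$ depends on $l$ and $\mu$ only through the *relative tolerance*

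$$\delta=\frac{l}{m\sigma\mu}.$$

### 3.2. The relaxing rule

Let $\mathcal C\subseteq R^F$ be compact, convex and $\mu$-negative. The rule has three steps:

(i) draw $y$ uniformly from $[0,\mu)^F$;

(ii) find a solution $M^*$ of

$$\rho=\min_{M\in\mathcal C}\ \max_{i\in F}\ (y_i-M_i); \tag{3.2}$$

(iii) relax the set $S=\{i\in F\mid y_i-M_i^*=\rho\}$.

If $\mathcal C$ is a single point, this is Rosen's rule with perturbed multipliers. If $\mathcal C$ is a polytope, (3.2) is a linear program.

**Proposition 3.1.** *No $M\in\mathcal C$ satisfies $M_S\ge0$.*

**Proof.** Since $\mathcal C$ is $\mu$-negative, $\rho\ge\mu$. If $M\in\mathcal C$ and $M_S\ge0$, then $y_i-M_i<\mu\le\rho$ for all $i\in S$. A short move from $M^*$ toward $M$ would then lower the maximum in (3.2). □

### 3.3. The algorithm

In this subsection and in Section 5 only, $X(\bar b)$ is assumed nonempty and bounded. Let $f^*(b)$ be the optimal value of (P). Let $D\ge\sigma$ and $\Delta$ be constants such that

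$$b_i-(Ax)_i\le D,\qquad f(x)-f^*(b)\le\Delta$$

for all $b\in\Omega$, $x\in X(b)$ and $i$.

The algorithm stores points $z_j\in X(b)$ and subgradients $g_j\in\partial f(z_j)$. They define the model $\check f(z)=\max_j\{f(z_j)+\langle g_j,z-z_j\rangle\}$. At the current point $x$, with active set $F$, put $\alpha_j=f(x)-f(z_j)-\langle g_j,x-z_j\rangle\ge0$. Let $\mathcal C$ be the set of $M\in R^F$ for which some $\lambda\ge0$ and $w\ge0$ satisfy

$$\begin{gathered}\sum_j\lambda_j=1,\qquad \sum_j\lambda_jg_j+A_F^tM+A_{F^c}^tw=0,\\ \sum_j\lambda_j\alpha_j+\langle w,b_{F^c}-A_{F^c}x\rangle\le l .\end{gathered}\tag{3.3}$$

Inactive constraints are charged for their slack here, as in the approximate optimality conditions of [18].

Given $1\le k<m$, an accuracy $0<\varepsilon<\Delta$ and a probability $0<\eta<1$, set

$$J=\lceil\log_2(\Delta/\varepsilon)\rceil,\qquad \delta=\frac{(k/m)^3}{1010}\Bigl(\frac{\eta}{2m^2\Phi J}\Bigr)^{1/k}. \tag{3.4}$$

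Any upper bound on $\Phi$ may replace it, here and in Theorem 5.2.

*Step 0.* Draw $b$. Choose any $x\in X(b)$, store it with a subgradient, and set $r=1$.

*Step 1.* Set $\Delta_r=2^{-r}\Delta$, $\mu=\Delta_r/(2mD)$ and $l=m\sigma\mu\delta$.

*Step 2.* Form $\mathcal C$ by (3.3). If some $M\in\mathcal C$ has all its components greater than $-\mu$, stage $r$ ends: stop if $r=J$, and otherwise increase $r$ by one and go to Step 1.

*Step 3.* If $\mathcal C$ is empty, set $S=\emptyset$. Otherwise apply the relaxing rule, with independent draws of $y$, until $|S|\le k$.

*Step 4.* Find a minimizer $z$ of $\check f$ on the face $\{z\in X(b)\mid A_{F\setminus S}\,z=b_{F\setminus S}\}$, and store it with a subgradient. If $f(z)\le f(x)-l/2$, replace $x$ by $z$ (serious step). Otherwise keep $x$ (null step). Go to Step 2.

## 4. Study of the $l$-multiplier vectors under a random shift

### 4.1. A volume inequality

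The first lemma shows that an approximately monotone multifunction cannot often have large values.

**Lemma 4.1.** *Let $W\subset R^k$ be a cube, and let $\Gamma\subseteq R^k\times W$ be a Borel set whose sections $\Gamma(u)=\{v\mid(u,v)\in\Gamma\}$ are convex. Suppose that*

$$\langle v-v',u-u'\rangle\le2l\qquad\text{for all }(u,v),(u',v')\in\Gamma. \tag{4.1}$$

*Then*

$$\int\operatorname{vol}(\Gamma(u))^2\,du\le(8\pi e\,l/k)^k\operatorname{vol}(W).$$

**Proof.** Put

$$E(u,v)=\{z\mid v+z\in\Gamma(u),\ v-z\in\Gamma(u)\},\qquad U(v)=\{u\mid v\in\Gamma(u)\}.$$

The set $E(u,v)$ is bounded, convex and symmetric. It is empty unless $u\in U(v)$.

(i) Let $u,u'\in U(v)$ and $z\in E(u,v)$. Applying (4.1) to $(u,v+z)$ and $(u',v)$ gives $\langle z,u-u'\rangle\le2l$. Thus $u-U(v)\subseteq2l\,E(u,v)^\circ$. Whenever $E(u,v)$ has positive volume, (2.1) yields

$$\operatorname{vol}(E(u,v))\operatorname{vol}(U(v))\le(4\pi e\,l/k)^k .$$

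It follows that, for every $v$,

$$\int\operatorname{vol}(E(u,v))\,du\le(4\pi e\,l/k)^k. \tag{4.2}$$

Indeed, the integral vanishes unless $0<\operatorname{vol}(U(v))<\infty$. In that case we divide the preceding inequality by $\operatorname{vol}(U(v))$ and integrate over $U(v)$.

(ii) The map $(v,z)\mapsto(v+z,v-z)$ multiplies volumes by $2^k$. Hence

$$\operatorname{vol}(\Gamma(u))^2=2^k\int_W\operatorname{vol}(E(u,v))\,dv .$$

Integrate in $u$, exchange the integrals, and use (4.2). □

### 4.2. The number of constraints relaxed by the rule

Let $\mathcal N_F(b)$ be the union of the sets $\mathcal N(x)$ over the points $x\in X(b)$ with active set $F$. For fixed $F$ and $b$, these sets depend only on $f(x)$ and are nested. Their union is therefore convex.

The graph of $\mathcal N_F$ is a countable union of compact sets. To see this, note that when $A_{F^c}x<b_{F^c}$, it suffices by continuity to require (3.1) for those $z$ with $A_{F^c}z<b_{F^c}$. That requirement is a closed condition on $(b,x,M)$. The graph is thus the projection of the intersection of a closed set and an open set. In particular, the sets and functions below are Borel.

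For each $T\subseteq F$ with $|T|=k+1$, fix $i_0\in T$ and define $P_T:R^F\to R^k$ by

$$P_TM=(M_i-M_{i_0})_{i\in T\setminus\{i_0\}} .$$

Let $\beta_{F,T}(b)$ be the probability that $P_Ty\in P_T\mathcal N_F(b)$, for $y$ uniform in $[0,\mu)^F$.

**Lemma 4.2.** *For any fixed values of the components of $b$ outside $T$, the mean of $\beta_{F,T}(b)^2$ over $b_T$ is at most*

$$\gamma=(k+1)\Bigl(\frac{16\pi e\,l}{k\sigma\mu}\Bigr)^k .$$

**Proof.** (i) Let $W=[-\mu,\mu]^k$. Conditionally on $y_{i_0}$, the vector $P_Ty$ is uniform in a cube of side $\mu$ contained in $W$. Hence

$$\beta_{F,T}(b)\le\mu^{-k}\operatorname{vol}\bigl(W\cap P_T\mathcal N_F(b)\bigr). \tag{4.3}$$

(ii) Use the coordinates $u=b_{T\setminus\{i_0\}}$ and $\tau=\sum_{i\in T}b_i$, a change of variables that preserves volume. Fix $\tau$, and let $b,b'\in\Omega$ correspond to $u,u'$. Take $M\in\mathcal N_F(b)$ and $M'\in\mathcal N_F(b')$, with associated points $x$ and $x'$.

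Since $b_{F^c}=b'_{F^c}$, each point may serve as $z$ in the inequality (3.1) of the other:

$$\begin{aligned}f(x')+\langle M,b'_F-b_F\rangle&\ge f(x)-l,\\ f(x)+\langle M',b_F-b'_F\rangle&\ge f(x')-l .\end{aligned}$$

Adding gives $\langle M-M',b_F-b'_F\rangle\le2l$. The vector $b-b'$ is supported on $T$ and its components sum to zero. The inequality therefore reads

$$\langle P_TM-P_TM',u-u'\rangle\le2l .$$

(iii) Lemma 4.1 applies to $\Gamma(u)=W\cap P_T\mathcal N_F(b)$, taken to be empty when $b\notin\Omega$. With (4.3), it gives for each $\tau$

$$\int\beta_{F,T}^2\,du\le\mu^{-2k}(8\pi e\,l/k)^k(2\mu)^k=\Bigl(\frac{16\pi e\,l}{k\mu}\Bigr)^k .$$

The variable $\tau$ ranges over an interval of length $(k+1)\sigma$. Integrating in $\tau$ and dividing by $\sigma^{k+1}$ gives the result. □

**Theorem 4.3.** *Let $f$ be convex, $A$ arbitrary and $1\le k<m$. For all $b$ outside a set of probability at most (1.1), the following hold at every $x\in X(b)$:*

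*(i) the active rows are linearly independent;*

*(ii) for every compact, convex and $\mu$-negative set $\mathcal C\subseteq\mathcal N(x)$, the rule relaxes at most $k$ constraints with probability at least $1/2$ over $y$, whichever solution of (3.2) it uses.*

*In particular, $\kappa(f,b)\le k$ for these $b$.*

**Proof.** If the rows of $A_F$ are dependent, then $b_F$ lies in the range of $A_F$ with probability zero. This proves (i).

Put $\beta_F=\sum_T\beta_{F,T}$, where $T$ runs over the subsets of $F$ of size $k+1$. Suppose that the rule, applied at a point with active set $F$, returns $|S|>k$. Choose $T\subseteq S$ of size $k+1$. Since $y_i-M_i^*$ is constant on $T$,

$$P_Ty=P_TM^*\in P_T\mathcal N_F(b).$$

So (ii) holds as soon as $\beta_F(b)\le1/2$ for every $F$.

Now fix $T$ and the components of $b$ outside $T$. Let $b^+\in\Omega$ have these components and $b_i^+=\bar b_i+\sigma$ for $i\in T$. Suppose that $F\supseteq T$ and that $\mathcal N_F(b)$ is nonempty for some $b_T<b_T^+$. The associated point has active set $F\setminus T$ in $X(b^+)$. At most $\Phi$ sets $F$ therefore have this property, and Lemma 4.2 gives

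$$\sum_{F\supseteq T}\mathbb E\,\beta_{F,T}^2\le\Phi\gamma .$$

By the Cauchy–Schwarz inequality,

$$\sum_F\mathbb E\,\beta_F^2\le\binom m{k+1}^2\Phi\gamma .$$

We have $\binom m{k+1}\le\frac m{k+1}(em/k)^k$ and $l/(\sigma\mu)=m\delta$. Markov's inequality now bounds the probability that some $\beta_F$ exceeds $1/2$ by

$$\frac{4m^2}{k+1}\,\Phi\,\bigl(16\pi e^3(m/k)^3\delta\bigr)^k .$$

This is at most (1.1), because $16\pi e^3<1010$.

Finally, (i) implies that $\mathcal M(x)$ is compact. If it is $\mu$-negative, (ii) and Proposition 3.1 with $\mathcal C=\mathcal M(x)$ give an effective set of size at most $k$. □

### 4.3. A degeneracy that survives every shift

Let $Q=\{z\mid Bz\le c\}$ have $q$ constraints and $\nu\ge2$ nonempty faces. Assume that $Q$ is *simple*, meaning that the active rows are independent at each of its points. A half-line has $\nu=2$ and a segment has $\nu=3$.

Every subset of an active set of $Q$ is again an active set. List the active sets as $I_0=\emptyset,I_1,\dots,I_{\nu-1}$, in order of nondecreasing size. There is a constant $s>0$ with the following two properties.

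(a) For each $a$ and each $\xi\in[-s,s]^q$, some point $z=z_a(\xi)$ satisfies $(Bz-c)_i=\xi_i$ for $i\in I_a$ and $(Bz-c)_i\le-s$ for $i\notin I_a$.

(b) For $\xi\in[0,s]^q$, the active sets of $\{z\mid Bz\le c+\xi\}$ are exactly the $I_a$.

Property (a) follows by moving a point with active set $I_a$ slightly, which the independence of the rows allows. For (b), note that the set of $\xi$ for which $Bz\le c+\xi$ has a solution with equality on a given set $I$ is polyhedral, hence closed. It contains $0$ only if $I$ is one of the $I_a$.

Take $X(\bar b)=Q^N$. Then $m=qN$, and $\Phi=\nu^N$ when $\sigma\le s$. We will use the faces of each factor as digits, in a greedy expansion of the kind studied in [13]. Suitable digits make $k+1$ functions of disjoint blocks of variables nearly equal, whatever the shift.

**Proposition 4.4.** *Let $p\ge4$ and $k\ge0$ be integers with $N\ge kp+1$ and $\nu pq\sigma\le s$. Put*

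$$h=pq\sigma,\qquad l=3\nu^{1-p}h,\qquad\mu=\frac1{4\nu m},$$

*so that $\delta=12q\nu^2p\,\nu^{-p}$. There is a polyhedral convex function $f$ such that, for every $b\in\Omega$, some $x\in X(b)$ has the following properties:*

*(i) no set of at most $k$ constraints is effective at $x$;*

*(ii) $\mathcal M(x)$ is $\mu$-negative, and $f(x)\ge\min_{X(b)}f+h$.*

*In particular, $\kappa(f,b)>k$ for every $b\in\Omega$.*

**Proof.** On one factor define

$$\varphi(z)=\max_{0\le a<\nu}\Bigl\{ah+\sum_{i\in I_a}(Bz-c)_i\Bigr\}\ge0 .$$

Let $\xi\in[0,\sigma]^q$. At $z_a(\xi)$ the maximum is attained by piece $a$. Indeed, a piece $a'$ with $I_{a'}\subseteq I_a$ has $a'\le a$ and a sum that is no larger. Any other piece is at most $(\nu-1)h+q\sigma-s\le0$. Hence

$$\varphi(z_0(\xi))=0,\qquad ah\le\varphi(z_a(\xi))\le ah+h/p. \tag{4.4}$$

Put $H=h+h/p$ and $\theta=1+(\nu-1)h/H$, so that $\theta\ge\nu p/(p+1)$. Block $0$ consists of one factor, with variable $x^0$. For $1\le r\le k$, block $r$ consists of $p$ further factors, with variables $x^{r,1},\dots,x^{r,p}$. Define

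$$\psi_0=\varphi(x^0)+h,\qquad\psi_r=\sum_{j=1}^p\theta^{1-j}\varphi(x^{r,j}),\qquad f=\max_{0\le r\le k}\psi_r .$$

This function does not depend on the shift.

Now fix $b$. In each factor, $x$ will be a point $z_a(\xi)$, where $\xi$ is the shift of that factor. Take $a=0$ in the unused factors and $a=1$ in block $0$. Then $t=\psi_0(x)$ satisfies

$$2h\le t\le h+H\le\theta H .$$

In a block $r\ge1$, start from $t_1=t$. For $j=1,\dots,p$, let $x^{r,j}=z_a(\xi)$ for the largest $a$ such that $\varphi(z_a(\xi))\le t_j$, and put

$$t_{j+1}=\theta\bigl(t_j-\varphi(x^{r,j})\bigr).$$

By induction, $0\le t_j\le\theta H$. Indeed, if $a<\nu-1$, then $t_j-\varphi(x^{r,j})\le H$ by (4.4) and the maximality of $a$. If $a=\nu-1$, this difference is at most $\theta H-(\nu-1)h=H$. Consequently

$$0\le t-\psi_r(x)=\theta^{-p}t_{p+1}\le\theta^{1-p}H\le(1+1/p)^p\nu^{1-p}h\le l. \tag{4.5}$$

In particular $f(x)=t$. Let $F$ be the active set of $x$.

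(i) In $\psi_r$, $0\le r\le k$, replace each $\varphi$ by its selected piece. This gives an affine minorant of $f$ whose value at $x$ is at least $f(x)-l$, by (4.5). Its gradient is therefore an $l$-subgradient at $x$, and it is a combination of the active rows of block $r$. So there is a vector $M^r\in\mathcal M(x)$ that vanishes outside block $r$. A set $S$ of at most $k$ constraints misses some block $r$. Then $M^r_S=0$, and $S$ is not effective.

(ii) Obtain $x'$ from $x$ by replacing each $z_a(\xi)$ by $z_a(-\nu h,\dots,-\nu h)$, which exists because $\nu h\le s$. In each factor of $x'$, all components of $Bz-c$ are at most $-\nu h$. Hence $x'$ is feasible, $\varphi$ vanishes on its factors, and $f(x')=h\le f(x)-h$.

For $i\in F$, the slack $b_i-(Ax')_i$ lies in $[0,2\nu h]$. Also $l\le h/2$, since $p\ge4$. For any $M\in\mathcal M(x)$, inequality (3.1) at $x'$ gives

$$\sum_{i\in F}(-M_i)\bigl(b_i-(Ax')_i\bigr)\ge f(x)-l-h\ge h/2 .$$

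Some $-M_i$ is therefore at least $1/(4\nu m)=\mu$. □

For $k\ge1$, the vector $M^1$ has a zero component. The point $x$ thus violates the nondegeneracy condition of [12], and such a point exists for every shift.

### 4.4. The asymptotic number of relaxations

**Theorem 4.5.** *Let $Q$ be a simple polyhedron with $\nu\ge2$ nonempty faces, let $X(\bar b)=Q^N$, and put $\Lambda=\log_\nu(1/\delta)$. There are constants $C$ and $\Lambda_0$, depending only on $Q$, such that for all $N\ge1$, $\Lambda\ge\Lambda_0$ and $\sigma\le1/(C\Lambda)$,*

$$\frac N{\Lambda+C\log\Lambda}\ \le\ K\ \le\ \Bigl\lceil\frac{N+C\log(2N)}{\Lambda-C\log\Lambda}\Bigr\rceil .$$

*In particular, $K\sim\log\Phi/\log(1/\delta)$ when $\Lambda\to\infty$ and $N/\Lambda\to\infty$. If $c=0$, no restriction on $\sigma$ is needed.*

**Proof.** Take $C\ge2\nu q/s$, so that $2\nu q\Lambda\sigma\le s$ and $\Phi=\nu^N$.

(i) For the upper bound, let

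$$k=\Bigl\lceil\frac{N+\log_\nu(4m^2)}{\Lambda-\log_\nu(1010\,q^3\Lambda^3)}\Bigr\rceil .$$

The denominator is positive if $\Lambda_0$ is large. If $k\ge m$, then $K\le k$ trivially. Otherwise we use $m/k\le q\Lambda$ to bound (1.1) by

$$2m^2\nu^N(1010\,q^3\Lambda^3\delta)^k\le1/2 ,$$

and Theorem 4.3 gives $K\le k$.

(ii) For the lower bound, let $p=\lceil\Lambda+\log_\nu(24q\nu^2\Lambda)\rceil$. If $\Lambda_0$ is large, then $4\le p\le2\Lambda$. Hence $\nu pq\sigma\le s$ and $12q\nu^2p\,\nu^{-p}\le\delta$.

Apply Proposition 4.4 with $k=\lfloor(N-1)/p\rfloor$. Its conclusion remains true when $\mu$ is decreased, so it holds at relative tolerance $\delta$. Thus $K\ge k+1\ge N/p$. Enlarging $C$, and then $\Lambda_0$, gives both stated bounds.

(iii) If $c=0$, a dilation of the variables multiplies $\sigma$ and divides $\mu$ by the same factor. It changes neither $\delta$ nor $K$. □

For nonnegativity constraints we have $\nu=2$ and $N=m$, and the theorem gives $K\sim m/\log_2(1/\delta)$. It also shows that, for fixed $k$ and large $m$, the threshold for $K\le k$ is $\delta=2^{-m/k}$, up to factors polynomial in $m$. For a cube in $R^n$, under the conditions of the theorem, $K\sim n/\log_3(1/\delta)$.

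## 5. Convergence study

We return to the algorithm and the assumptions of Section 3.3.

**Lemma 5.1.** *Suppose that the rows of $A_F$ are independent. Then:*

*(i) the set $\mathcal C$ defined by (3.3) is a polytope, possibly empty, contained in $\mathcal N(x)$;*

*(ii) the point found in Step 4 satisfies $\check f(z)<f(x)-l$.*

**Proof.** (i) The slacks of the inactive constraints are positive, so $w$ is bounded in (3.3). By independence, so is $M$. If $A_{F^c}z\le b_{F^c}$, then

$$f(z)\ge f(x)-\sum_j\lambda_j\alpha_j+\Bigl\langle\sum_j\lambda_jg_j,z-x\Bigr\rangle\ge f(x)-l-\langle M,A_Fz-b_F\rangle ,$$

which is (3.1).

(ii) By linear programming duality, $\check f(z)$ is the maximum of

$$f(x)-\sum_j\lambda_j\alpha_j-\langle w,b_{F^c}-A_{F^c}x\rangle$$

subject to $\lambda\ge0$, $w\ge0$, $M_S\ge0$ and the two equations in (3.3). If it were at least $f(x)-l$, some $M\in\mathcal C$ would have $M_S\ge0$. This is impossible when $\mathcal C$ is empty. Otherwise $\mathcal C$ is $\mu$-negative, by the test in Step 2, and Proposition 3.1 excludes it. □

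**Theorem 5.2.** *Under the assumptions of Section 3.3, the following holds with probability at least $1-\eta$ over $b$. From every starting point in $X(b)$, the algorithm stops, almost surely with respect to the draws of $y$, at a point $x\in X(b)$ with $f(x)\le f^*(b)+\varepsilon$. It relaxes at most $k$ constraints at a time. Step 3 needs at most two draws on average, and the number of serious steps is at most*

$$8080\,J\,\frac D\sigma\Bigl(\frac mk\Bigr)^3\Bigl(\frac{2m^2\Phi J}\eta\Bigr)^{1/k}. \tag{5.1}$$

**Proof.** The $J$ pairs $(l,\mu)$ do not depend on $b$. By (3.4), the conclusions of Theorem 4.3 hold for all of them with probability at least $1-\eta$. Fix such a $b$. By Lemma 5.1(i), each draw in Step 3 succeeds with probability at least $1/2$.

(i) Suppose that stage $r$ ends with a vector $M$. We have $l=\sigma\delta\Delta_r/(2D)\le\Delta_r/2$. Inequality (3.1) at a solution of (P) gives

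$$f(x)-f^*(b)\le l+m\mu D\le\Delta_r .$$

This yields the final accuracy. It also shows that stage $r$ starts with a gap of at most $2\Delta_r$.

(ii) Each serious step gains at least $l/2$. A stage therefore has at most $4\Delta_r/l=8D/(\sigma\delta)$ serious steps, which gives (5.1).

(iii) Let $L>0$ bound the norms of the subgradients of $f$ on $X(b)$. For every stored point $z_j$ we have $f(z)-\check f(z)\le2L|z-z_j|$. At a null step, Lemma 5.1(ii) gives $f(z)-\check f(z)>l/2$. The new point is thus farther than $l/(4L)$ from all earlier ones. As in Kelley's method [7], compactness allows only finitely many null steps in a stage. □

Since $\Phi\le2^m$, the bound (5.1) is polynomial in $m$, $D/\sigma$, $J$ and $1/\eta$ when $k\ge m/\log m$. When $k$ is a fixed fraction of $m$, it is bounded independently of $m$ for given $D/\sigma$, $J$ and $\eta$.

The dependence on $\Phi$ of the gain guaranteed in one step cannot be improved. Each serious step removes at least a fraction $\sigma\delta/(8D)$ of the gap, and this is proportional to $\Phi^{-1/k}$. Whenever Proposition 4.4 applies with $p=\lfloor(N-1)/k\rfloor$, it gives a point at which no relaxation of $k$ constraints removes more than a fraction $l/h\le3\nu^2\Phi^{-1/k}$.

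## 6. Scope of the results

The upper bound holds for every polyhedron, whereas the matching lower bound is proved for products of copies of one simple polyhedron. The objective in Proposition 4.4 is fixed before the shift, but the bad point depends on the shift. We do not claim that a particular method reaches that point from a start chosen in advance, nor that the step count (5.1) is attained.

The algorithm solves the shifted problem. Its output has value at most $f^*(\bar b)+\varepsilon$ and violates each original constraint by at most $\sigma$. For its null steps we have proved only finiteness, and it has not been tested numerically.
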